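# Exponential lower bounds in the depth for velocity-form control of a class of RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies offset-free control laws that, like the one proposed by Ravasio et al. for deep recurrent neural networks (RNNs), use only the tracking error and the increments of the states and neurons. The plant is an invertible residual network with $\nu$ single-neuron layers, placed between two unit delays and subject to constant neuron offsets. The law may be dynamic and nonlinear, but it is time-invariant, continuously differentiable and independent of the offsets. It must locally stabilise the operating points where all partial gains of the network and their inverses are bounded by $\kappa$.

For two or more inputs and a suitable $\kappa$ independent of $\nu$, we construct networks on which every such law has order at least $c\nu$, with $c>0$. In the worst case over these points, the linearised loop has a pole within $e^{-c\nu}$ of the unit circle and an integral absolute error of at least $e^{c\nu}$. The same holds with high probability for independent, identically distributed, bounded and uniformly invertible layers whose distribution has a neighbourhood of zero in its support. A linear law attains all three growth rates, up to the value of $c$. With one input, a static law has a rate independent of the depth.

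**Keywords:** recurrent neural networks; velocity form; tracking; performance limitations; gain margin

## 1. Introduction

In the velocity form, a model is rewritten in terms of its state increments and tracking error. The target is then the origin for every setpoint and constant disturbance, and the steady state need not be computed [2]. Ravasio, Abdulaziz, Farina and Ballarino [1] extended this idea to deep RNNs. Their control law is

$$\Delta u=K\xi+\tilde K\Delta s, \tag{1}$$

where $\xi$ is the velocity state and $\Delta s$ collects the increments of all neurons. One pair of gains, obtained from linear matrix inequalities (LMIs), serves a whole range of operating points. It also supplies the terminal ingredients of a nonlinear model predictive controller (NMPC).

Two questions arise as the network becomes deeper. The first is whether a failure of the design can be repaired by a better certificate or a richer law. Related work gives sufficient conditions for low-gain integral control [3,4], and reduces the size of the LMIs for deep networks [5]. It does not determine what feedback of the neuron increments can achieve.

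The second question is how fast such a law can be. Real-axis obstructions to stabilising several plants with one controller are classical [6,7]. Tannenbaum's gain-margin theory [8] gives quantitative limits, which have been used to bound the convergence rate of optimisation algorithms [9,10]. These are the closest lower bounds known to us. They depend on the range of the plant gain and concern controllers that see only the output. When that range is bounded, they do not grow with the depth.

We answer both questions for residual networks with an input delay and constant neuron offsets, and for smooth time-invariant laws. The contributions are the following.

*(i)* We prove lower bounds that are exponential in the depth for the time constant and the step-response error, and linear for the controller order. They hold for explicit networks and for a broad class of random ones with at least two inputs. Only uniformly well-conditioned operating points are used.

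*(ii)* We deduce that, on these networks and beyond a fixed depth, no law (1) and no common quadratic terminal cost covers those operating points. A seven-neuron example, with linear terms added to its layers, already excludes (1).

*(iii)* We give a linear law that attains the three growth rates and, in the absence of constraints, tracks globally.

The main new step shows that a stabilising law must compensate the layers one after another. Tannenbaum's argument then applies on each of many successive time scales, and the resulting factors multiply.

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds. Section 5 presents the small example and Section 6 concludes. Proofs are collected in the Appendix.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. We set $\operatorname{cond}(G)=\|G\|\|G^{-1}\|$ and $\|\xi\|_P^2=\xi^\top P\xi$. For a signal $x(k)$, we write $x^\pm=x(k\pm1)$ and $\Delta x=x-x^-$. The coordinate vectors are $\mathbf e_i$.

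## 2. Problem statement

### 2.1. Plant model and operating points

Consider the plant with input $u\in\mathbb R^p$, output $y\in\mathbb R^p$ and state $x=(a_0,y)$ given by

$$
\begin{gathered}
a_0^+=u,\qquad y^+=a_\nu,\\
a_j=a_{j-1}+w_js_j,\qquad s_j=\sigma(v_j),\qquad v_j=\ell_j^\top a_{j-1}+d_j,\qquad j=1,\dots,\nu .
\end{gathered}\tag{2}
$$

Here $\sigma=\tanh$, $w_j,\ell_j\in\mathbb R^p$, and $d\in\mathbb R^\nu$ is a constant disturbance. The layers are the planar flows of [11]. Let $W=[w_1\ \cdots\ w_\nu]$.

**Assumption 1.** For some $\beta\ge1$ and all $j$, it holds that $\|w_j\|^2\le\beta$, $\|\ell_j\|^2\le\beta$ and $1+\ell_j^\top w_j\ge1/\beta$.

Each layer is then a diffeomorphism, so every setpoint $\bar y$ has a unique steady state. We identify an *operating point* with its vector of slopes $\theta_j=\sigma'(\bar v_j)$.

For each $\bar y$, every $\theta\in(0,1]^\nu$ occurs for some $d$. Indeed, choose $\bar v$ with these slopes, compute the $\bar a_j$ backwards from $\bar a_\nu=\bar y$, and set $d_j=\bar v_j-\ell_j^\top\bar a_{j-1}$.

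The partial gains are

$$G_0=I,\qquad G_j(\theta)=(I+\theta_jw_j\ell_j^\top)\,G_{j-1}(\theta),$$

and $G_\nu(\theta)$ is the steady-state gain. The well-conditioned operating points form the set

$$\Omega(\kappa)=\{\theta\in(0,1]^\nu:\ \|G_j(\theta)\|\le\kappa,\ \|G_j(\theta)^{-1}\|\le\kappa\ \text{ for all }j\}.$$

For $d=0$, model (2) belongs to the class of [1]. It satisfies Assumptions 3 and 4 there, because the network is feedforward and $G_\nu(\theta)$ is always invertible. Appending a state $x_d^+=d$ turns the offsets into an additive state disturbance on a model of the same class. This state has zero increment and is omitted below.

### 2.2. The velocity form and the admissible laws

Let $\epsilon=y-\bar y$ and $\xi=(\Delta a_0,\Delta y,\epsilon)$. For every $d$,

$$\Delta a_0^+=\Delta u,\qquad \Delta y^+=\Delta a_\nu,\qquad \epsilon^+=\epsilon+\Delta a_\nu,\qquad \Delta a_\nu=\Delta a_0+W\Delta s. \tag{3}$$

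A *velocity-form law* of order $n_c$ is a system

$$\chi^+=\varphi_\chi(\chi,\xi,\Delta s),\qquad \Delta u=\varphi_u(\chi,\xi,\Delta s),\qquad \chi\in\mathbb R^{n_c}, \tag{4}$$

where both maps are continuously differentiable and vanish at the origin. They may depend on the weights and on $\bar y$, but not on $d$. The law receives the exact values of $\xi$ and $\Delta s$. Law (1) is the linear case with $n_c=0$.

For fixed $(\bar y,d)$, the map $(x^-,u^-)\mapsto\xi$ is a diffeomorphism, so $\psi=(\xi,\chi)$ is a state of the closed loop. Its linearisation $\psi^+=\mathcal A(\theta)\psi$ is obtained by linearising (4) and setting $\Delta s_j=\theta_j\Delta v_j$.

Let $\rho(\theta)$ be the spectral radius of $\mathcal A(\theta)$. The law *stabilises* a set of operating points if $\rho(\theta)<1$ on it. The integral absolute error of the linearised loop after a setpoint step is

$$\mathrm{IAE}(\theta)=\max_{\|\epsilon_0\|=1}\ \sum_{k\ge0}\|\epsilon(k)\|,\qquad \xi(0)=(0,0,\epsilon_0),\quad\chi(0)=0 .$$

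## 3. Lower bounds

### 3.1. A necessary condition for stability

Fix $\bar\theta\in(0,1]^\nu$, a number $\mu>0$, and a set $\mathcal J$ of layers with $\ell_j\neq0$ and $[\bar\theta_j-\mu,\bar\theta_j+\mu]\subset(0,1]$. The *test set* $\mathcal T$ consists of the points obtained from $\bar\theta$ by changing at most two entries, with indices in $\mathcal J$, by at most $\mu$ each.

Write $\bar G_j=G_j(\bar\theta)$. For $j\in\mathcal J$, define $E_j$, $b_j$ and $f_j$ by

$$E_j=\mu\,\bar G_j^{-1}w_j\ell_j^\top\bar G_{j-1}=f_jb_j^\top,\qquad b_j=\frac{\bar G_{j-1}^\top\ell_j}{\|\bar G_{j-1}^\top\ell_j\|}.$$

If $\theta=\bar\theta+\mu\delta\in\mathcal T$, then

$$G_j(\theta)=\bar G_j\prod_{i\in\mathcal J,\ i\le j}(I+\delta_iE_i), \tag{5}$$

with later layers on the left. At most two factors of the product differ from $I$.

**Lemma 1.** *Let a law (4) satisfy $\rho(\theta)\le\varrho$ on $\mathcal T$, where $0<\varrho<1$. Then there are vectors $X_j(\zeta)$ of real rational functions, $j\in\mathcal J$, with common denominator $\det(I-\zeta\mathcal A(\bar\theta))$ and numerators of degree at most $3p+n_c$, such that:*

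*(a) $X_j(0)=0$ and $X_j(1)=f_j$;*

*(b) $b_j^\top X_j(\zeta)\notin(-\infty,-1]\cup[1,\infty)$ for $|\zeta|<1/\varrho$;*

*(c) for $i<j$ in $\mathcal J$ and $t\in[0,1]$,*

$$|b_i^\top X_j(t)|\cdot|b_j^\top(X_i(t)-f_i)|<1. \tag{6}$$

The vector $X_j(t)$ measures how much of a perturbation in layer $j$ has been compensated on the time scale $1/(1-t)$. When the vectors $f_j$ are large, (6) prevents the compensation of a layer from starting before that of the earlier layers is nearly complete.

### 3.2. Main result

**Assumption 2.** The set $\mathcal J$ is the union of groups $\mathcal J_1,\dots,\mathcal J_n$, each containing $4p-3$ layers and lying entirely before the next. For some $h,\gamma\in(0,1]$:

(i) $|b_j^\top f_j|\ge h$ for all $j\in\mathcal J$;

(ii) $\|f_j\|\ge R:=8/(\gamma^2h)$ for all $j\in\mathcal J$;

(iii) any $p$ layers of one group satisfy $\max_j|b_j^\top z|\ge\gamma$ for all unit vectors $z\in\mathbb R^p$.

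**Theorem 1.** *Under Assumptions 1 and 2, every velocity-form law that stabilises $\mathcal T$ satisfies*

$$
\max_{\theta\in\mathcal T}\rho(\theta)\ge1-2e^{-hn/4},\qquad
\max_{\theta\in\mathcal T}\mathrm{IAE}(\theta)\ge\frac{e^{h(n-1)/4}}{4\operatorname{cond}(\bar G_\nu)},\qquad
n_c\ge\frac{hn}{4\pi}-3p .
$$

The number of groups can be proportional to the depth while the conditioning stays bounded.

**Theorem 2.** *Let $p\ge2$.*

*(i) For every $\lambda\in(0,1)$ there are $\beta$ and $\kappa$ with the following property. For each $n\geq1$, some network of depth $\nu=(8p-6)n$ satisfies Assumptions 1 and 2 with $h=1/2$, $\bar G_\nu=I$ and $\mathcal T\subset\Omega(\kappa)\cap[\lambda,1]^\nu$.*

*(ii) Let the pairs $(w_j,\ell_j)$ be independent and identically distributed. Suppose that Assumption 1 holds almost surely with a fixed $\beta$, and that the support of the distribution contains a neighbourhood of the origin. Then there are $c,\kappa>0$, depending only on the distribution, such that the following holds for all large $\nu$ with probability at least $1-e^{-c\nu}$. Every velocity-form law that stabilises $\Omega(\kappa)$ satisfies*

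$$\sup_{\Omega(\kappa)}\rho\ge1-e^{-c\nu},\qquad \sup_{\Omega(\kappa)}\mathrm{IAE}\ge e^{c\nu},\qquad n_c\ge c\nu .$$

Part (i) gives examples inside any prescribed regional sector $[\lambda,1]$. Part (ii) shows that neither tuned nor large weights are needed. It applies, for instance, to weights drawn uniformly from an arbitrarily small ball about the origin.

### 3.3. Consequences for LMI and NMPC design

**Corollary 1.** *Let Assumptions 1 and 2 hold with $hn>12\pi p$.*

*(i) No law (1) stabilises $\mathcal T$.*

*(ii) If $\mathcal T\subset[\lambda,1]^\nu$, the conditions of [1, Theorem 1] for the model with $d=0$ are infeasible for every sector parameter $\Lambda_{\mathrm c}\preceq\lambda I$.*

*(iii) There are no $P,Q\succ0$ such that, at every operating point in $\mathcal T$ and for all small $\xi$, some $\Delta u$ gives $\|\xi^+\|_P^2-\|\xi\|_P^2\le-\|\xi\|_Q^2$.*

By (i), the infeasibility cannot be removed by other multipliers or Lyapunov functions valid for the whole sector. By (iii), changing the auxiliary law does not restore a quadratic terminal cost common to these operating points.

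## 4. Control design

### 4.1. A law attaining the growth rates

Let $\tau=1/(81\beta^3)$ and $\Gamma=\operatorname{diag}(\tau,\tau^2,\dots,\tau^\nu)$. Consider the linear velocity-form law of order $\nu$

$$e=\chi+\Delta s,\qquad \chi^+=(I-\Gamma)e,\qquad \Delta u=-\epsilon-\Delta a_0+W\chi-W\Gamma e. \tag{7}$$

It cancels each neuron through a low-pass filter that is slower than the previous one by a fixed factor. Gains separated in this way go back to Fisher and Fuller [12].

**Theorem 3.** *Let Assumption 1 hold, let the plant be unconstrained, and set $\bar\rho=1-\tau^\nu/(2\beta)$. Under (7), $\psi(k)=O(\bar\rho^{\,k})$ for every setpoint, disturbance and initial condition. Moreover, for every $\theta\in(0,1]^\nu$,*

$$\rho(\theta)\le\bar\rho,\qquad \mathrm{IAE}(\theta)\le\beta\,(729\beta^4)^\nu .$$

On the networks of Theorem 2, the least order needed to stabilise $\Omega(\kappa)$ is therefore $\Theta(\nu)$. The best worst-case values of the time constant $1/(1-\rho)$ and of the IAE are both $e^{\Theta(\nu)}$.

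### 4.2. Two cases without dependence on the depth

**Proposition 1.** *Let Assumption 1 hold and let $\kappa\ge1$.*

*(i) If $p=1$ and $\varrho=(\kappa-1)/(\kappa+1)$, the static law $\Delta u=\varrho^2\Delta a_0-(1-\varrho^2)(\epsilon+\Delta a_\nu)$ gives $\rho(\theta)=\varrho$ on $\Omega(\kappa)$.*

*(ii) For any $p$, the scheduled law $\Delta u=-G_\nu(\theta)^{-1}(\epsilon+\Delta a_\nu)$ makes the linearised loop at $\theta$ nilpotent.*

These are the standard heavy-ball [13] and Newton iterations. The first has the form (1), so two inputs are necessary in Theorem 2. The second depends on the operating point and is not of the form (4). It shows that the exponential loss is the cost of not knowing that point.

## 5. Case study

For static laws, a few neurons suffice. Let $p=2$, and read the indices of $\mathbf e_j$ modulo 2. Replace the layers of (2) by the seven shears

$$a_j=a_{j-1}+\mathbf e_{j+1}\big(10s_j-5\,\mathbf e_j^\top a_{j-1}\big),\qquad s_j=\tanh(\mathbf e_j^\top a_{j-1}+d_j),\qquad j=1,\dots,7 .$$

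The layer Jacobians $I+(10\theta_j-5)\mathbf e_{j+1}\mathbf e_j^\top$ have determinant one. For $d=0$, the model is again in the class of [1] and satisfies Assumptions 3 and 4 there.

Take $\bar\theta_j=1/2$, $\mu=2/5$ and $\mathcal J=\{1,\dots,7\}$. Then $\bar G_j=I$, $b_j=\mathbf e_j$ and $f_j=4\mathbf e_{j+1}$. On $\mathcal T$, all slopes lie in $[0.1,0.9]$, and all partial gains and their inverses have norm below $18$.

**Proposition 2.** *For this model, no law (1) stabilises $\mathcal T$.*

Hence, for every setpoint and every choice of $(K,\tilde K)$, some constant disturbance produces a well-conditioned steady state that is not locally exponentially stable.

## 6. Conclusions

For the residual networks considered here, feedback of increments always achieves global offset-free tracking when there are no constraints. With at least two inputs, the required order is linear in the depth and the required time constant is exponential, both in the worst case and for the random networks of Theorem 2.

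The constants have not been optimised, and those of Theorem 2(ii) are not explicit. The operating points are generated by neuron offsets. Any sector certificate that contains their slopes must cover them, but we do not claim that setpoint changes alone reach them. Time-varying laws, nondifferentiable laws and direct feedthrough from the input to the neurons are not covered. An NMPC that uses the absolute state is affected only through its terminal ingredients.

## Appendix A. Proof of the main results

We use a Bernstein inequality for rational functions with a fixed denominator. It is known [14,15], and a short proof is included for completeness.

**Lemma 2.** *Let $P_0$ be a real polynomial of degree at most $M\ge1$ that is positive on $[0,1]$. There is an increasing function $\Phi$ with $\Phi(1)-\Phi(0)=\pi M$ and the following property. If $P_1$ is a real polynomial of degree at most $M$ and $g=P_1/P_0$ satisfies $|g|<1$ on $[0,1]$, then $|g(t)-g(t')|\le|\Phi(t)-\Phi(t')|$ for $t,t'\in[0,1]$.*

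**Proof of Lemma 2.** Put $t=(1-\cos\phi)/2$. By the Fejér–Riesz theorem, $P_0(t)=|Q(e^{i\phi})|^2$ for a real polynomial $Q$ of degree at most $M$ with no zeros in the closed unit disc. On the unit circle, the Blaschke product $z^MQ(1/z)/Q(z)$ equals $e^{i\Psi(\phi)}$, where $\Psi'>0$, $\Psi(0)=0$ and $\Psi(\pi)=\pi M$.

For real $c$, the function $|Q|^2\big(g-\cos(\Psi+c)\big)$ is a trigonometric polynomial of degree at most $M$. It alternates in sign at the $2M$ extrema of the cosine in one period. It therefore has exactly one zero between consecutive extrema.

Given $\phi_0$, choose $c$ so that the cosine equals $g$ at $\phi_0$ and is increasing there. The difference then passes from positive to negative at $\phi_0$, which gives $dg/d\phi\le\Psi'$ at that point. The same holds for $-g$. Take $\Phi(t)=\Psi(\phi)$. $\square$

**Proof of Lemma 1.** In the linearised loop at $\bar\theta$, introduce inputs $q_j$, $j\in\mathcal J$, by setting

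$$\Delta s_j=\bar\theta_j\Delta v_j+\mu\|\bar G_{j-1}^\top\ell_j\|\,q_j .$$

The signals $z_j=\bar G_j^{-1}\Delta a_j$ satisfy

$$z_j=\Delta a_0+\sum_{i\in\mathcal J,\ i\le j}f_iq_i,\qquad \epsilon^+=\epsilon+\bar G_\nu z_\nu . \tag{8}$$

Write this system as $\psi^+=\bar{\mathcal A}\psi+\mathcal Bq$ and $\Delta a_0=\Pi\psi$, where $\bar{\mathcal A}=\mathcal A(\bar\theta)$. Let $X_j$ be the columns of

$$X(\zeta)=-\zeta\,\Pi(I-\zeta\bar{\mathcal A})^{-1}\mathcal B. \tag{9}$$

The statement on degrees follows from Cramer's rule.

*(a)* Clearly $X(0)=0$. For constant $q$, the equilibrium has $\Delta a_0=-X(1)q$. By (8) it also has $z_\nu=0$. Hence $X_j(1)=f_j$.

*(b)* The operating point $\theta=\bar\theta+\mu\delta$ is obtained by closing the loops $q_j=\delta_jb_j^\top z_{j-1}$. Let $D=\operatorname{diag}(\delta_j)_{j\in\mathcal J}$ and let $L$ have rows $b_j^\top$. Let $N_{ij}=b_i^\top f_j$ for $i>j$, and $N_{ij}=0$ otherwise. Then

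$$\mathcal A(\theta)=\bar{\mathcal A}+\mathcal B(I-DN)^{-1}DL\Pi .$$

Since $\det(I-DN)=1$, it follows that

$$\det(I-\zeta\mathcal A(\theta))=\det(I-\zeta\bar{\mathcal A})\,\det(I+DH(\zeta)),\qquad H=LX-N .$$

Thus $\det(I+DH(\zeta))\ne0$ for $|\zeta|<1/\varrho$ and $\theta\in\mathcal T$. With a single nonzero entry, this reads $1+\delta_jH_{jj}(\zeta)\ne0$ for all $\delta_j\in[-1,1]$, which is (b). In particular, $|H_{jj}|<1$ on $[0,1]$.

*(c)* For $i<j$ we have $H_{ij}=b_i^\top X_j$ and $H_{ji}=b_j^\top(X_i-f_i)$. For $\delta_i,\delta_j\in\{-1,1\}$, the determinant

$$(1+\delta_iH_{ii})(1+\delta_jH_{jj})-\delta_i\delta_jH_{ij}H_{ji}$$

equals one at $\zeta=0$ and does not vanish on $[0,1]$. It is therefore positive there.

Fix $t\in[0,1]$ and choose the signs so that $\delta_i\delta_jH_{ij}H_{ji}=|H_{ij}H_{ji}|$. Multiplying the inequalities for $(\delta_i,\delta_j)$ and $(-\delta_i,-\delta_j)$ gives

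$$|H_{ij}H_{ji}|^2<(1-H_{ii}^2)(1-H_{jj}^2)\le1. \qquad\square$$

**Proof of Theorem 1.** The set $\mathcal T$ is compact, so we may fix any $\varrho\in(0,1)$ that bounds $\rho$ on $\mathcal T$. We keep the notation of the previous proof. There are four steps:

1. show that the groups are compensated in order;
2. bound the spectral radius;
3. bound the controller order;
4. bound the step response.

*1.* For $t\in[0,1]$, let $\alpha_m(t)$ be the median of $\|X_j(t)\|$ over $j\in\mathcal J_m$. Let $\tilde\alpha_m(t)$ be the median of $\|X_j(t)-f_j\|$. Both are continuous.

Two subsets of size $2p-1$ of a group intersect. Some index therefore has both norms at most the respective medians, and so

$$\alpha_m+\tilde\alpha_m\ge R. \tag{10}$$

Next choose $2p-1$ indices $i\in\mathcal J_m$ with $\|X_i-f_i\|\ge\tilde\alpha_m$, and $2p-1$ indices $j\in\mathcal J_{m+1}$ with $\|X_j\|\ge\alpha_{m+1}$. By Assumption 2(iii):

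- for each $j$, at most $p-1$ indices $i$ satisfy $|b_i^\top X_j|<\gamma\|X_j\|$;
- for each $i$, at most $p-1$ indices $j$ satisfy $|b_j^\top(X_i-f_i)|<\gamma\|X_i-f_i\|$.

Since $2(p-1)(2p-1)<(2p-1)^2$, some pair satisfies neither inequality. Applying (6) to that pair gives

$$\tilde\alpha_m\,\alpha_{m+1}<\frac1{\gamma^2}=\frac R2\cdot\frac h4. \tag{11}$$

We have $\alpha_m(0)=0$ and $\alpha_m(1)\ge R$. Let $t_m\in(0,1)$ be the first point at which $\alpha_m=R/2$, and put $t_0=0$ and $t_{n+1}=1$.

Let $m<n$. On $[0,t_m]$, (10) gives $\tilde\alpha_m\ge R/2$, and then (11) gives $\alpha_{m+1}<h/4$. Hence $t_{m+1}>t_m$. At $t_{m+1}$, (11) gives $\tilde\alpha_m<h/4$. Together with $\alpha_1(0)=\tilde\alpha_n(1)=0$, this shows that

$$\alpha_m(t_{m-1})\le h/4,\qquad \tilde\alpha_m(t_{m+1})\le h/4,\qquad m=1,\dots,n .$$

By the intersection property, some $j\in\mathcal J_m$ satisfies both $\|X_j(t_{m-1})\|\le h/4$ and $\|X_j(t_{m+1})-f_j\|\le h/4$. For this index, Assumption 2(i) yields

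$$|H_{jj}(t_{m+1})-H_{jj}(t_{m-1})|\ge h/2. \tag{12}$$

Call an increasing function $\Phi$ a *majorant* if $|H_{jj}(t)-H_{jj}(t')|\le|\Phi(t)-\Phi(t')|$ for all $j\in\mathcal J$ and $t,t'\in[0,1]$. The open intervals $(t_{m-1},t_{m+1})$ cover each point at most twice. Summing (12) over $m\le n$, and over $m\le n-1$, shows that every majorant satisfies

$$\Phi(1)-\Phi(0)\ge\frac{hn}4,\qquad \Phi(t_n)-\Phi(0)\ge\frac{h(n-1)}4. \tag{13}$$

*2.* We use the conformal map of the gain-margin problem [8]. By Lemma 1(b), the function $(1+H_{jj})/(1-H_{jj})$ is holomorphic on $|\zeta|<1/\varrho$ and omits $(-\infty,0]$. The real part of its principal square root is therefore positive and harmonic. On $[0,1]$, the logarithm of this harmonic function is $\operatorname{artanh}H_{jj}$.

Harnack's inequality and the bound $\operatorname{artanh}'\ge1$ show that

$$\Phi(t)=\log\frac{1+\varrho t}{1-\varrho t}$$

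is a majorant. By (13),

$$1-\varrho\le2e^{-hn/4},\qquad 1-t_n\le1-\varrho t_n\le2e^{-h(n-1)/4}. \tag{14}$$

The first inequality holds for every admissible $\varrho$, which proves the bound on $\rho$.

*3.* Apply Lemma 2 with $P_0(t)=\det(I-t\bar{\mathcal A})$ and $M=3p+n_c$. It provides another majorant, so (13) gives $\pi(3p+n_c)\ge hn/4$.

*4.* Put $t=t_n$ and choose $j\in\mathcal J_n$ with $\|X_j(t)\|\le R/2$. Then $\|f_j-X_j(t)\|\ge R/2$. Apply the step $\epsilon_0=\bar G_\nu b_j$ at the two operating points $\bar\theta+\mu\delta\,\mathbf e_j$, where $\delta\in\{0,1\}$.

For a signal $x$, write $\hat x=\sum_{k\ge0}x(k)t^k$. Let $U=\Pi(I-t\bar{\mathcal A})^{-1}\psi(0)$. By (8) and (9),

$$\widehat{\Delta a_0}=U-X_j\hat q_j,\qquad \hat q_j=\frac{\delta\,b_j^\top U}{1+\delta H_{jj}},\qquad (1-t)\hat\epsilon=\epsilon_0+t\bar G_\nu\big(\widehat{\Delta a_0}+f_j\hat q_j\big).$$

The vectors $Y_\delta=(1-t)\bar G_\nu^{-1}\hat\epsilon$ at the two points therefore satisfy

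$$Y_0=b_j+tU,\qquad Y_1=Y_0+\frac{b_j^\top Y_0-1}{1+H_{jj}}\,(f_j-X_j).$$

Recall that $0<1+H_{jj}<2$ and $R\ge8$. If $\|Y_0\|<1/2$, then $\|Y_1\|\ge R/8-1/2\ge1/2$. At one of the two points we thus have

$$\sum_{k\ge0}\|\epsilon(k)\|\ge\|\hat\epsilon\|\ge\frac1{2(1-t)\|\bar G_\nu^{-1}\|}.$$

The claim follows from (14) and $\|\epsilon_0\|\le\|\bar G_\nu\|$. $\square$

**Proof of Theorem 2.** Fix unit vectors $b^{(1)},\dots,b^{(4p-3)}$, any $p$ of which are linearly independent. By compactness, they satisfy Assumption 2(iii) with some $\gamma_0\in(0,1]$.

*(i)* Set $h=1/2$, $\gamma=\gamma_0$, $\mu=(1-\lambda)/2$, and $\bar\theta_j=1-\mu$ for all $j$. Since $p\ge2$, there are vectors $f^{(i)}$ with $b^{(i)\top}f^{(i)}=-1/2$ and $\|f^{(i)}\|=R$. For each pair $(f,b)=(f^{(i)},b^{(i)})$, form the two consecutive layers

$$(w,\ell)=\Big(\frac{2f}{1+\mu},\,b\Big),\qquad (w',\ell')=\Big(-\frac f\mu,\,b\Big).$$

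They satisfy $1+\ell^\top w=\mu/(1+\mu)>0$ and $1+\ell'^\top w'=1+1/(2\mu)>0$.

Let $F=fb^\top$, so that $F^2=-F/2$. At the slope $1-\mu$, the two Jacobians are inverse to each other:

$$\Big(I-\frac{1-\mu}\mu F\Big)\Big(I+\frac{2(1-\mu)}{1+\mu}F\Big)=I .$$

For the first layer of the pair, it follows that

$$E_j=\mu\Big(I-\frac{1-\mu}\mu F\Big)\frac{2F}{1+\mu}=F .$$

Concatenate the $4p-3$ pairs and repeat this block $n$ times. Let $\mathcal J_m$ consist of the first layers of the pairs in block $m$. Assumption 2 then holds, with $\bar G_\nu=I$ and $\mathcal T\subset[\lambda,1]^\nu$.

Only finitely many different layers and matrices $\bar G_j$ occur. Moreover, $\det(I+\delta F)=1-\delta/2\ge1/2$ for $|\delta|\le1$. By (5), $\beta$ and $\kappa$ can be chosen independently of $n$.

*(ii)* There are three steps:

1. build one group from small layers;
2. make the construction robust;
3. find many copies in the random network.

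*1.* Let $\mathcal N$ be an open ball about the origin contained in the support. A *word* is a finite sequence of layers in $\mathcal N$, all used at slope $1/2$. Set $\mu=1/4$.

Every matrix with positive determinant is the gain of a word. Indeed, it is a product of shears $I+t\,\mathbf e_i\mathbf e_j^\top$, $i\ne j$, and a matrix $I+t\,\mathbf e_1\mathbf e_1^\top$ with $t>-1$. Each factor is a power of a matrix of the same form with arbitrarily small $|t|$.

Choose $(w^0,\ell^0)\in\mathcal N$ with $\ell^{0\top}w^0>0$, and put

$$E^0=\mu\big(I+\tfrac12w^0\ell^{0\top}\big)^{-1}w^0\ell^{0\top},\qquad 2h=\operatorname{tr}E^0\in(0,\tfrac12),\qquad \gamma=\gamma_0/2 .$$

If this layer is preceded by the gain $T$, its matrix $E_j$ is $T^{-1}E^0T$.

Choose $f^{(i)}$ with $b^{(i)\top}f^{(i)}=2h$ and $\|f^{(i)}\|=2R$. Rank-one matrices with the same nonzero trace are similar, so $T_i^{-1}E^0T_i=f^{(i)}b^{(i)\top}$ for some $T_i$. We may take $\det T_i>0$, because $I-E^0/h$ commutes with $E^0$ and has determinant $-1$.

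Let $\mathcal K=\{T:\|T-I\|\le1/2\}$. For each initial gain $T\in\mathcal K$, we can now form a word containing $4p-3$ marked copies of $(w^0,\ell^0)$. We choose the other layers so that the accumulated gain is $T_i$ just before the $i$-th copy, and $I$ at the end. The marked layers satisfy conditions (i)–(iii) of Assumption 2 strictly.

*2.* By continuity, there are open neighbourhoods $\mathcal U_T$ of $T$ and $\mathcal O_T$ of this word, and a constant $\kappa_T>1$, with the following properties. For every initial gain in $\mathcal U_T$ and every word in $\mathcal O_T$:

- the marked layers satisfy the three conditions strictly;
- the final gain lies in $\mathcal K$;
- the accumulated gains, the matrices $I+\delta E_j$ of the marked layers with $|\delta|\le1$, and all their inverses have norm below $\kappa_T$.

Cover $\mathcal K$ by finitely many sets $\mathcal U_T$, and let $\bar\kappa$ be the largest of the corresponding constants. Let $\mathcal O$ be the Cartesian product of the corresponding sets $\mathcal O_T$. It is a nonempty open subset of $\mathcal N^{N_0}$ for some $N_0$. Hence $N_0$ random layers belong to $\mathcal O$ with some probability $\pi_0>0$.

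*3.* Divide the network into $M=\lfloor\nu/N_0\rfloor$ consecutive blocks of length $N_0$ and a remainder. By Hoeffding's inequality, the number $n$ of blocks in $\mathcal O$ is at least $\pi_0M/2$ with probability at least $1-e^{-\pi_0^2M/2}$.

Go through these blocks in order. In each, select a word whose set $\mathcal U_T$ contains the gain accumulated so far, and give its layers slope $1/2$. Give all unselected layers slope zero, so that they leave the gain unchanged. The gain returns to $\mathcal K$ after each block, so the selection is always possible. This produces $n$ groups.

All the required inequalities are strict. They remain valid when the zero slopes are replaced by a sufficiently small positive number, and this defines $\bar\theta$. Assumption 2 holds, and (5) gives $\mathcal T\subset\Omega(\bar\kappa^3)$. Since $h$, $\bar\kappa$, $\pi_0$ and $N_0$ do not depend on $\nu$, Theorem 1 completes the proof. $\square$

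**Proof of Corollary 1.** Part (i) is the order bound of Theorem 1 with $n_c=0$.

The conditions of [1, Theorem 1] make a positive definite quadratic form decrease strictly under a law (1) whenever

$$(\Delta v_j-\Delta s_j)(\Delta s_j-\lambda_{\mathrm c,j}\Delta v_j)\ge0\quad\text{for all }j.$$

This holds for $\Delta s_j=\theta_j\Delta v_j$ with $\theta_j\in[\lambda,1]$. The law would therefore stabilise $\mathcal T$, which proves (ii).

For (iii), note that $\Delta s$ does not depend on the current $\Delta u$. By (3), the minimiser of $\|\xi^+\|_P^2$ over $\Delta u$ is a fixed linear function of $(\xi,\Delta s)$, hence a law (1). This law inherits the decrease condition. Linearising gives $\mathcal A(\theta)^\top P\mathcal A(\theta)-P\preceq-Q$ on $\mathcal T$, contrary to (i). $\square$

**Proof of Theorem 3.** There are three steps:

1. rewrite the loop in terms of filtered neuron outputs;
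2. show that a weighted norm contracts;
3. treat the linearised loop.

*1.* Let $\eta=s-e=s^--\chi$. Then (7) gives $\eta^+=\eta+\Gamma e$. Using $a_0^+=a_0+\Delta u$ and $\epsilon=a_0^-+Ws^--\bar y$, we obtain $a_0^+=\bar y-W\eta^+$. Hence, for $k\ge1$,

$$a_j=\bar y+\sum_{i\le j}w_ie_i-\sum_{i>j}w_i\eta_i,\qquad \epsilon^+=We,\qquad \Delta a_0^+=-W\Gamma e. \tag{15}$$

*2.* Put $c_{ji}=\ell_j^\top w_i$, so that $|c_{ji}|\le\beta$. With $\omega=9\beta$, define

$$r_j=\sigma\Big(\ell_j^\top\bar y+d_j-\sum_{i\ge j}c_{ji}\eta_i\Big)-\eta_j,\qquad V=\max_j\omega^{-j}|r_j| .$$

By (15), $|e_j-r_j|\le\beta\sum_{i<j}|e_i|$. Since $\omega-1\ge8\beta$, induction on $j$ gives

$$|e_j-r_j|\le\omega^jV/4,\qquad |e_j|\le2\omega^jV. \tag{16}$$

By the mean value theorem, there are $\vartheta_j\in[0,1]$ such that

$$r_j^+=(1-g_j\tau^j)\,r_j-g_j\tau^j(e_j-r_j)-\vartheta_j\sum_{i>j}c_{ji}\tau^ie_i,$$

where $g_j=1+\vartheta_jc_{jj}\in[1/\beta,2\beta]$. In particular, $g_j\tau^j<1$.

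Because $\tau\omega=1/(9\beta^2)$, the last term has modulus at most

$$\frac{2\beta(\tau\omega)^jV}{9\beta^2-1}\le\frac{g_j\tau^j\omega^jV}4 .$$

Together with (16), this yields $|r_j^+|\le(1-g_j\tau^j/2)\,\omega^jV$, and so $V^+\le\bar\rho V$. It now follows from (7), (15), (16) and $\Delta y=\Delta\epsilon$ that $\psi(k)=O(\bar\rho^{\,k})$.

*3.* Steps 1 and 2 use only that each activation has slopes in $[0,1]$. They therefore apply to the linear activations $v\mapsto\theta_jv$. The closed loop is then exactly $\psi^+=\mathcal A(\theta)\psi$, and every initial $\psi$ occurs because $G_\nu(\theta)$ is invertible. Thus $\rho(\theta)\le\bar\rho$.

For a unit setpoint step from rest, we have $e(0)=0$, $\eta(1)=s(0)$ and $\epsilon(1)=\epsilon(0)=\epsilon_0$. Hence $|r_j(1)|\le|\ell_j^\top\epsilon_0|\le\sqrt\beta$ and $V(1)\le\sqrt\beta/\omega$. By (15) and (16),

$$\|\epsilon(k+1)\|\le\tfrac14\,\omega^\nu\bar\rho^{\,k-1},\qquad k\ge1 .$$

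Summing gives $\mathrm{IAE}(\theta)\le2+\frac\beta2(\omega/\tau)^\nu\le\beta(729\beta^4)^\nu$. $\square$

**Proof of Proposition 1.** In case (i), the characteristic polynomial is

$$z\big(z^2-(1+\varrho^2-(1-\varrho^2)G_\nu)z+\varrho^2\big).$$

For $G_\nu\in[1/\kappa,\kappa]$, the number $(1-\varrho^2)G_\nu$ lies between $(1-\varrho)^2$ and $(1+\varrho)^2$. Both roots of the quadratic factor therefore have modulus $\varrho$.

In case (ii), the linearised loop satisfies $\epsilon(k+2)=\epsilon(k+1)+G_\nu\Delta u(k)=0$. The increments then also vanish after finitely many steps. $\square$

**Proof of Proposition 2.** Suppose that a law (1) stabilises $\mathcal T$. Setting $\Delta s_j=\Delta v_j/2+\mu q_j$ gives (8) with $\bar G_j=I$, so the proof of Lemma 1 applies unchanged.

Let $g_j=\mathbf e_{j+1}^\top X_j/4$. Then $g_j(0)=0$ and $g_j(1)=1$, and (6) gives

$$|g_{j+1}(t)|\,|1-g_j(t)|<1/16,\qquad t\in[0,1].$$

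For $m\in\{2,4,6\}$, choose $t_m$ with $g_m(t_m)=1/2$. Induction in both directions from $m$ gives

$$|g_j(t_m)|<1/8\ \text{ for }j>m,\qquad |1-g_j(t_m)|<1/8\ \text{ for }j<m. \tag{17}$$

Since the law is static, column $j$ of $\mathcal B$ has the form $(k_j,f_j,f_j)$ with $k_j\in\mathbb R^2$. The four odd layers share the same $f_j$, and four points in a plane are affinely dependent. Hence there are $c_1,c_3,c_5,c_7$ with

$$\sum c_j=0,\qquad \sum c_jk_j=0,\qquad \sum|c_j|=1 .$$

By (9), $\sum c_jg_j$ vanishes identically. Evaluating at $t_m$ and using (17), the partial sums $S_m=\sum_{j<m}c_j$ satisfy $|S_m|<1/8$. It follows that

$$1=|S_2|+|S_4-S_2|+|S_6-S_4|+|S_6|<6/8,$$

a contradiction. $\square$
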